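# Sums and Principal Minors of Positive Subdefinite Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ferland asked in 1980 when the sum of two real symmetric positive subdefinite matrices is positive subdefinite, and he gave sufficient conditions. This paper gives necessary and sufficient conditions, for any finite number of summands. For two merely positive subdefinite matrices $A$ and $B$, one determinant decides the question. The weights $t>0$ for which $A+tB$ is not positive subdefinite form an interval, which is empty exactly when $A$ and $B$ are positive semidefinite on a common hyperplane. We also characterize all convex cones of symmetric positive subdefinite matrices, and deduce exact criteria for sums of Lorentzian polynomials. Finally, Ferland's theorem on the inheritance of singularity is strengthened, in order at least four, to a log-concavity theorem for principal minors with sharp exponents.

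## 1. INTRODUCTION

Positive subdefinite matrices go back to Martos [13], who used them to describe the quadratic forms that are quasiconvex on the nonnegative orthant. Cottle and Ferland [8] completed their spectral characterization. Those that are not positive semidefinite are the negatives of the Hessians of the nonzero quadratic Lorentzian polynomials of Brändén and Huh [6].

The class is not closed under addition. Ferland [10, Sec. 5] posed the problem of deciding exactly when a sum of two members belongs to it. He obtained one sufficient condition from a common eigenvector and another from Weyl's inequalities. Further sufficient conditions appear in the theory of log-concave polynomials: a common directional derivative, due to Anari, Liu, Oveis Gharan and Vinzant [3, Lemma 3.3], and a common interlacer, recorded by Wang [15, Proposition 1.3]. None of these conditions is necessary. The main aim of this paper is to solve Ferland's problem, both for a single sum and for all nonnegative combinations of a family.

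Sec. 2 fixes the notation, and Sec. 3 collects the earlier results that are needed. Sec. 4 treats summation: first with fixed weights, then with variable weights, and then for convex cones and polynomials of higher degree. Sec. 5 returns to the theorem of [10] on singular principal submatrices, and determines which powers of the principal minors always generate a Lorentzian polynomial.

## 2. PRELIMINARIES

Matrices are real and symmetric, of order $n$, unless the context indicates otherwise. Inequalities between vectors or matrices are entrywise. *Semipositive* means nonnegative and nonzero, and *seminegative* means nonpositive and nonzero.

A matrix $D$ is *positive subdefinite* if $Dx$ is semipositive or seminegative whenever $x^TDx<0$. It is *merely* positive subdefinite if, in addition, it is not positive semidefinite.

We write $\nu(D)$ for the number of negative eigenvalues of $D$, with multiplicity, and use the same symbol for quadratic forms. The principal submatrix indexed by $S$ is $D_S$, and $E_r(D)$ is the sum of the principal minors of order $r$. The vector of ones is $e$. The Moore–Penrose inverse is $D^+$, so that
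$$w^TD^+w=x^TDx\qquad\text{if }w=Dx .$$

A vector $w\ne0$ *supports* $D$ if $D$ is positive semidefinite on the hyperplane $w^\perp$. Two matrices are *linked* if some vector supports both.

A set of exponent vectors is *M-convex* if, for any members $\alpha,\beta$ with $\alpha_i>\beta_i$, there is $j$ with $\alpha_j<\beta_j$ such that $\alpha-e_i+e_j$ is a member. For example, the exponent vectors of a given degree in a box form such a set.

Let $f$ be homogeneous of degree $d\ge2$ with nonnegative coefficients. For $|\alpha|=d-2$, let $H_\alpha(f)$ be the negative of the Hessian of $\partial^\alpha f$. Following [6, Theorem 2.25], $f$ is *Lorentzian* if its support is M-convex and $\nu(H_\alpha(f))\le1$ for all such $\alpha$. The zero polynomial is included. By [6], the class is closed under limits, and the support condition is redundant when $d=2$.

## 3. EARLIER CRITERIA

The results of this section are known.

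**Theorem 3.1** [8, Theorem 4.1]. *A matrix $D$ is merely positive subdefinite if and only if it is seminegative and $\nu(D)=1$.*

A seminegative matrix satisfies $e^TDe<0$, so it is enough to check that $\nu(D)\le1$.

**Theorem 3.2** (Yuan's lemma [16]). *If $P$ and $Q$ are quadratic forms on a finite-dimensional real space and $\max\{P(w),Q(w)\}\ge0$ for all $w$, then some convex combination of $P$ and $Q$ is positive semidefinite.*

The next statement is a form of the inertia theorem for restricted quadratic forms; see [12]. Given a form $\varphi$ and a subspace $Z$, let $\mu(Z)$ be the largest dimension of a subspace of $Z$ on which $\varphi\le0$.

**Lemma 3.3.** *Let $\varphi$ be a nondegenerate form on a finite-dimensional real space, let $U$ be a subspace, and let $Z$ be its $\varphi$-orthogonal complement. Then $\nu(\varphi|_U)+\mu(Z)=\nu(\varphi)$.*

*Proof.* The space $N=U\cap Z$ is the radical of both $U$ and $Z$. Write $U=N\oplus U_0$ and $Z=N\oplus Z_0$. The spaces $U_0$ and $Z_0$ are nondegenerate and mutually orthogonal. The orthogonal complement of their sum is nondegenerate, has dimension $2\dim N$, and contains the totally isotropic space $N$. Its negative index is therefore $\dim N$. Thus
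$$\nu(\varphi)=\nu(\varphi|_{U_0})+\nu(\varphi|_{Z_0})+\dim N,$$
and the last two terms add up to $\mu(Z)$. ∎

**Corollary 3.4** (see [9]). *If $\nu(D)=1$, then $w\neq0$ supports $D$ if and only if $w\in\operatorname{ran}D$ and $w^TD^+w\le0$.*

*Proof.* If $w\notin\operatorname{ran}D$, then $w^\perp+\ker D=\mathbb R^n$, so $w$ does not support $D$. Otherwise apply Lemma 3.3 to the form $v^TD^+v$ on $\operatorname{ran}D$, with $U=D(w^\perp)$ and $Z=\mathbb Rw$. ∎

## 4. SUMMATION OF POSITIVE SUBDEFINITE MATRICES

### 4.1. Fixed weights

Given $A_1,\dots,A_m$, consider the space and the form
$$Z=\Big\{(w_1,\dots,w_m): w_i\in\operatorname{ran}A_i,\ \sum_i w_i=0\Big\},\qquad \varphi=\sum_i w_i^TA_i^+w_i .$$

**Theorem 4.1.** *The sum $D=A_1+\dots+A_m$ satisfies*
$$\nu(D)=\sum_i\nu(A_i)-\mu(Z).\tag{1}$$
*Suppose that all the $A_i$ are positive subdefinite and that exactly $k$ of them are merely so. Then $D$ is positive subdefinite if and only if either $\mu(Z)=k$, or $\mu(Z)=k-1$ and $D\le0$.*

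*Proof.* The form $\varphi$ is nondegenerate on $\bigoplus_i\operatorname{ran}A_i$, with negative index $\sum_i\nu(A_i)$. Let $U$ consist of the vectors $(A_1x,\dots,A_mx)$. On such a vector $\varphi$ takes the value $x^TDx$, so $\nu(\varphi|_U)=\nu(D)$. Its $\varphi$-product with $(w_1,\dots,w_m)$ is $x^T\sum_i w_i$, so the orthogonal complement of $U$ is $Z$. Lemma 3.3 gives (1), and Theorem 3.1 gives the rest. ∎

For two summands the answer is more explicit.

**Theorem 4.2.** *Let $A$ and $B$ be merely positive subdefinite, and let $r=\operatorname{rank}[A\ \ B]$. The following are equivalent:*

(i) *$A+B$ is positive subdefinite;*

(ii) *there are vectors $x,y$ such that*
$$Ax=By\ne0\quad\text{and}\quad x^TAx+y^TBy\le0;\tag{2}$$

(iii) *$E_r(A+B)\le0$.*

*If $\ker A\cap\ker B=\{0\}$, condition* (iii) *reads $\det(A+B)\le0$.*

*Proof.* Here $Z=\{(w,-w):w\in\operatorname{ran}A\cap\operatorname{ran}B\}$, so (ii) says that $\mu(Z)\ge1$. By (1) this means $\nu(A+B)\le1$. That is equivalent to (i), since $A+B$ is seminegative.

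The space $M=\operatorname{ran}A+\operatorname{ran}B$ has dimension $r$. The matrix $A+B$ maps $M$ into itself and vanishes on $M^\perp=\ker A\cap\ker B$. Hence $E_r(A+B)$ is the determinant of its restriction to $M$. Under (i), this restriction has exactly one negative eigenvalue, and (iii) follows.

Suppose that (i) fails. Then $\nu(A+B)=2$ by (1). If a nonzero $z\in M$ satisfied $(A+B)z=0$, we would have $Az\ne0$, since $z\notin M^\perp$. The pair $x=z$, $y=-z$ would then satisfy (2), which is impossible. The restriction is therefore nonsingular with two negative eigenvalues, and $E_r(A+B)>0$. ∎

Formula (1) also completes Theorems 5.2 and 5.3 of [10], which impose no signs on the entries. If $\nu(A)=\nu(B)=1$, then (2) is solvable exactly when $\nu(A+B)\le1$. If $\nu(A)=0$ and $\nu(B)=1$, then (2) is solvable exactly when $A+B$ is positive semidefinite. In this second case, $A+B$ is positive subdefinite if and only if (2) is solvable or $A+B\le0$.

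Each earlier sufficient condition amounts to a particular solution of (2). Let $\alpha,\beta$ be the negative eigenvalues of $A,B$, with unit eigenvectors $a,b$.

- If $a=b$, as in [10, Corollary 5.4], take $x=a/\alpha$ and $y=a/\beta$.
- If the second smallest eigenvalue of $A$ is at least $|\beta|$, as in the second condition of [10], take $x=A^{-1}b$ and $y=b/\beta$.
- The quadratic case of [3, Lemma 3.3] provides nonnegative $x,y$ with $Ax=By\ne0$. Both terms in (2) are then nonpositive.

**Corollary 4.3.** *For nonsingular merely positive subdefinite $A$ and $B$, the following are equivalent:*

(i) *$A+B$ is not positive subdefinite;*

(ii) *$A^{-1}+B^{-1}$ is positive definite;*

(iii) *one congruence takes $A$ to $\operatorname{diag}(-1,a_2,\dots,a_n)$ and $B$ to $\operatorname{diag}(b_1,-1,b_3,\dots,b_n)$, where all $a_i,b_i$ are positive and $a_2,b_1<1$.*

*Proof.* Theorem 4.2 shows that (i) and (ii) are equivalent. Under (ii), the inverses are simultaneously diagonalizable by congruence, and hence so are $A$ and $B$. By (ii) the two negative entries occupy different positions. After they are scaled to $-1$, (ii) gives $a_2,b_1<1$. Finally, (iii) implies $\nu(A+B)=2$. ∎

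Thus, for nonsingular summands, every failure is congruent to one in which the negative directions lie in separate blocks, as they do in the counterexample of [10, Sec. 5].

### 4.2. Variable weights

**Theorem 4.4.** *Let $A$, $B$ and $r$ be as in Theorem 4.2, and let $I$ be the set of $t>0$ for which $A+tB$ is not positive subdefinite. Then*
$$I=\{t>0:E_r(A+tB)>0\},$$
*and $I$ is an open interval, possibly empty or unbounded. It is empty if and only if $A$ and $B$ are linked.*

*Proof.* The formula follows from Theorem 4.2(iii). Put $R=\operatorname{ran}A\cap\operatorname{ran}B$. If $R=\{0\}$, then $I=(0,\infty)$ by Theorem 4.2(ii), and the matrices are not linked by Corollary 3.4. Assume that $R\neq\{0\}$.

Since $(tB)^+=t^{-1}B^+$, Theorem 4.2(ii) shows that $t\in I$ exactly when $tA^++B^+$ is positive definite on $R$. This condition is open and convex in $t$.

A vector supporting $A$ and $B$ supports every $A+tB$, so $I$ is empty if the matrices are linked. Suppose they are not linked. By Corollary 3.4 and compactness, there is $\varepsilon>0$ with
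$$\max\{w^TA^+w,\ w^TB^+w\}\ge\varepsilon\|w\|^2\qquad(w\in R).$$
Subtract $\varepsilon\|w\|^2$ from both forms and apply Theorem 3.2. It follows that $\theta A^++(1-\theta)B^+$ is positive definite on $R$ for some $\theta\in[0,1]$. By openness we may take $0<\theta<1$, and then $\theta/(1-\theta)\in I$. ∎

For example, let
$$A=-\begin{bmatrix}9&1\\1&0\end{bmatrix},\qquad B=-\begin{bmatrix}0&2\\2&1\end{bmatrix}.$$
Then $\det(A+tB)=-(4t-1)(t-1)$, so $I=(\tfrac14,1)$. The sum $A+B$ is positive subdefinite, although $A$ and $B$ are not linked. The eigenvector, derivative and interlacer conditions all fail, because each forces $I=\emptyset$. The condition from Weyl's inequalities also fails, since the spectra are $(-9\pm\sqrt{85})/2$ and $(-1\pm\sqrt{17})/2$.

For more summands, a failure can always be moved to a pair. Reductions to pairs are known for real-rooted polynomials in one variable, by Chudnovsky and Seymour [7], and for single crossing functions, by Quah and Strulovici [14]. The following result is in their spirit.

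**Theorem 4.5.** *Let $A_1,\dots,A_m$ be merely positive subdefinite, with $m\ge2$. Let $\Omega$ be the set of $\lambda$ in the simplex $\Delta=\{\lambda\ge0:\sum_i\lambda_i=1\}$ for which $A(\lambda)=\sum_i\lambda_iA_i$ is not positive subdefinite.*

(i) *Each point of $\Omega$ is joined to an edge of $\Delta$ by a segment contained in $\Omega$.*

(ii) *The number of connected components of $\Omega$ is at most the number of unlinked pairs. In particular, $\Omega$ is empty if all pairs are linked.*

(iii) *For every $m$, the resulting bound $\binom m2$ is attained by matrices of order $m+1$.*

*Proof.* (i) Let $\lambda\in\Omega$. Then $A(\lambda)$ is negative definite on some plane, so there is $v$ with
$$v^TA(\lambda)e=0,\qquad v^TA(\lambda)v<0.$$
Minimize the linear function $\eta\mapsto v^TA(\eta)v$ on the polytope $\{\eta\in\Delta:v^TA(\eta)e=0\}$. The minimum is negative and is attained at a vertex $\eta^*$. Only one equation has been added to those defining $\Delta$, so $\eta^*$ has at most two nonzero coordinates.

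For every $\eta$ between $\lambda$ and $\eta^*$, the vectors $e$ and $v$ are $A(\eta)$-orthogonal, and the form is negative on both. Hence $\nu(A(\eta))\ge2$ and $\eta\in\Omega$.

(ii) By (i), each component meets an edge. By Theorem 4.4, the intersection of $\Omega$ with an edge is connected, and it is empty if the corresponding pair is linked.

(iii) For $0<\rho<\frac12$, consider the forms
$$q_i(s,z)=\rho\|z\|^2-(s+z_i)^2,\qquad (s,z)\in\mathbb R\times\mathbb R^m.$$
Each has negative index one and equals $-1$ at $(1,0)$. In a basis of vectors close to $(1,0)$, their matrices have negative entries, so they are merely positive subdefinite. For $\lambda\in\Delta$,
$$\sum_i\lambda_iq_i=-(s+\lambda^Tz)^2+\rho\|z\|^2-z^T(\operatorname{diag}\lambda-\lambda\lambda^T)z .$$
Thus $\Omega=\{\lambda:\sigma(\lambda)>\rho\}$, where $\sigma(\lambda)$ is the largest eigenvalue of $\operatorname{diag}\lambda-\lambda\lambda^T$.

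The form of this matrix is the variance of the numbers $z_i$ under $\lambda$. Therefore
$$z^T(\operatorname{diag}\lambda-\lambda\lambda^T)z\le\tfrac14\big(\max_i z_i-\min_i z_i\big)^2\le\tfrac12\|z\|^2 .$$
For $z\ne0$, equality holds throughout exactly when $z$ is a multiple of some $e_i-e_j$ and $\lambda=(e_i+e_j)/2$. So $\sigma$ attains its maximum $\frac12$ precisely at the midpoints of the edges. For $\rho$ close to $\frac12$, the set $\Omega$ contains these $\binom m2$ points and, by compactness, lies in disjoint neighborhoods of them. ∎

In this construction, $\sigma(\lambda)=1/j$ when $\lambda$ is uniform on $j\ge2$ indices. With $m\ge3$ and $\rho=1/m$, the sum of all $m$ matrices is positive subdefinite, while no sum of $j$ of them is, for $2\le j<m$. So for fixed weights the summands cannot always be added one at a time.

### 4.3. Convex cones

The next theorem characterizes all convex cones of positive subdefinite matrices. It allows both kinds of summand; for real-rooted polynomials in one variable, families of mixed sign are treated in [11].

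**Theorem 4.6.** *Let $\mathcal F$ be a set of nonzero positive subdefinite matrices. All finite nonnegative combinations of members of $\mathcal F$ are positive subdefinite if and only if at least one of the following holds:*

(i) *all members are positive semidefinite;*

(ii) *all members are real multiples of one matrix $vv^T$, with $v$ semipositive;*

(iii) *all members are merely positive subdefinite, and any two are linked.*

*Proof.* Conditions (i) and (ii) are clearly sufficient. When all members are merely positive subdefinite, (iii) is necessary by Theorem 4.4 and sufficient by Theorem 4.5.

It remains to prove necessity when $\mathcal F$ contains a positive semidefinite $P$ and a merely positive subdefinite $B$. Every matrix on the segment from $P$ to $B$ is positive semidefinite or nonpositive. These two conditions define nonempty closed subsets of the segment, so some matrix on it satisfies both. That matrix has zero diagonal and hence is zero.

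Thus $B=-cP$ with $c>0$. Since $\nu(B)=1$ and $B\le0$, we get $P=vv^T$ with $v$ semipositive. The same argument applies to every such pair in $\mathcal F$, and (ii) follows. ∎

For a finite rational family this is a polynomial-time test. By Theorem 4.4, each pair requires only that one univariate polynomial of degree at most $n$ be nonpositive on $(0,\infty)$.

The hyperplanes in (iii) cannot in general be replaced by a single one. For $t>0$, define $A_t$ of order three by
$$x^TA_tx=-(x_1+tx_2)(x_2+tx_3).\tag{3}$$
These matrices are merely positive subdefinite. On the hyperplane $x_1+(s+t)x_2+stx_3=0$, the form (3) equals $s(x_2+tx_3)^2$. By symmetry in $s$ and $t$, any two of the matrices are linked.

On the other hand, a vector $w$ supporting $A_t$ lies in its range, which is spanned by $(1,t,0)^T$ and $(0,1,t)^T$. Hence $1+t\xi$ divides $w_1+w_2\xi+w_3\xi^2$, and no vector supports three of the $A_t$. Even countably many vectors cannot support all members of this cone.

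### 4.4. Polynomials of higher degree

**Corollary 4.7.** *Let $f_1,\dots,f_m$ be Lorentzian polynomials of degree $d\ge2$.*

(i) *The sum $f_1+f_2$ is Lorentzian if and only if the union of their supports is M-convex and $H_\alpha(f_1),H_\alpha(f_2)$ satisfy Theorem 4.2(iii) whenever both are nonzero.*

(ii) *All nonnegative combinations of $f_1,\dots,f_m$ are Lorentzian if and only if, for all $i<j$, the union of the supports of $f_i,f_j$ is M-convex and $H_\alpha(f_i),H_\alpha(f_j)$ are linked whenever both are nonzero.*

*Proof.* Each $H_\alpha(f_i)$ is zero or merely positive subdefinite. Theorems 4.2 and 4.6 therefore settle the conditions on the Hessians. The support of a positive combination is the union of the supports. The exchange property involves two exponent vectors at a time, so it holds for all such unions if it holds for unions of two. ∎

A *common interlacer* of the $f_i$ is a nonzero homogeneous $h$ of degree $d-1$ such that every $f_i+uh$ is Lorentzian, where $u$ is a new variable. Its existence implies that all nonnegative combinations are Lorentzian [15, Proposition 1.3].

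For two nonzero quadratics, Theorem 4.4 proves the converse. To see this, let $h=w^Tx$. Taking $h$ as a coordinate shows that $f+uh$ is the direct sum of a hyperbolic plane and $f|_{w^\perp}$. So it has at most one positive eigenvalue exactly when $w$ supports $H_0(f)$. Such a $w$ is semipositive up to sign, since $w^\perp$ cannot contain a positive vector. Hence two nonzero Lorentzian quadratics have a common interlacer exactly when their matrices are linked.

By (3), the converse fails for three quadratics. It also fails for two cubics. Take
$$f=xyz,\qquad g=2x^2y+x^2z+y^2x+y^2z+z^2x+z^2y+3xyz .$$
For $t>0$ the support of $g+tf$ is M-convex. The Hessians of its three partial derivatives have determinants $8+16t$, $8t$ and $8+8t$. Each has a zero diagonal entry, so each has exactly one positive eigenvalue. Taking limits, all nonnegative combinations of $f$ and $g$ are Lorentzian.

Suppose that $h$ is a common interlacer, and let $w$ be the coefficient vector of $\partial_xh$. If $w\neq0$, it supports both $H_{e_1}(f)$ and $D=H_{e_1}(g)$. The first fact gives $w_1=0$, by Corollary 3.4. Then $e_1\in w^\perp$ and $e_1^TDe_1=0$, so semidefiniteness on $w^\perp$ makes $De_1=-(0,4,2)^T$ a multiple of $w$. Treating the other variables in the same way, we obtain
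$$\partial_xh=a(2y+z),\qquad\partial_yh=b(x+z),\qquad\partial_zh=c(x+y).$$
Equality of the mixed derivatives gives $2a=b=c=a$. Hence $h=0$, a contradiction.

## 5. SINGULARITY AND PRINCIPAL MINORS

By [10, Theorem 4.7], a nonsingular merely positive subdefinite matrix of order $n\ge3$ has no singular principal submatrix of order $n-1$. This says which minors can vanish. To control their sizes as well, put
$$F_{k,p}(x,y)=\sum_{|S|\ge k}|\det D_S|^p\,y^{\,n-|S|}\prod_{i\in S}x_i ,$$
where $\det D_\emptyset=1$.

For positive semidefinite matrices, Lorentzian properties of principal minors and their powers are studied in [1, 2]. The homogenization above, and the treatment of the variable $y$ below, follow the proofs of Mason's conjecture [3, 6] and their extension in [4]. For the facts on entrywise powers used in the proof, see also [5].

**Theorem 5.1.** *Let $k\ge0$ be an integer and let $p>0$. Then $F_{k,p}$ is Lorentzian for every merely positive subdefinite $D$ of every order $n\ge2$ if and only if*
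$$k=2\ \text{ and }\ p\le\tfrac12,\qquad\text{or}\qquad k\ge3\ \text{ and }\ p\le1 .$$

*Proof of sufficiency.* We may assume $k\le n$. By Perron–Frobenius, $L=-D$ has the form $aa^T-P$ with $a\ge0$ and $P$ positive semidefinite. Replace $a$ by $a+2\varepsilon e$, and add $\varepsilon^2$ to each diagonal entry of $P$. Since the Lorentzian class is closed, it suffices to treat the perturbed matrix. It has the form
$$L_{ij}=a_ia_j(1-z_i^Tz_j),\tag{4}$$
where $a_i>0$ and the $z_i$ are linearly independent vectors of norm less than one.

Every nonempty principal submatrix $L_S$ has positive diagonal, and is a rank-one matrix minus a positive definite one. It therefore has one positive and $|S|-1$ negative eigenvalues. In particular no principal minor vanishes, and the support of $F_{k,p}$ is M-convex.

We use the expansion
$$(1-\xi)^s=1-\sum_{l\ge1}\gamma_l(s)\xi^l,\qquad \gamma_l(s)\ge0,\quad\sum_{l\ge1}\gamma_l(s)=1,\tag{5}$$
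which is valid for $0<s\le1$ and $|\xi|\le1$.

Let $c_S$ be the coefficient of $F_{k,p}$ indexed by $S$, so that $c_S=0$ for $|S|<k$. A nonzero derivative of order $n-2$ is taken once in each $x_i$ with $i$ in some set $T$, and $r-2$ times in $y$. Here $r=n-|T|\ge2$ and $|T|\ge k-2$. The derivative is a positive multiple of
$$Q=r(r-1)c_Ty^2+2(r-1)y\sum_i c_{T\cup\{i\}}x_i+\sum_{i\ne j}c_{T\cup\{i,j\}}x_ix_j ,$$
where $i,j\notin T$. We must show that $Q$ has at most one positive eigenvalue.

Suppose first that $T\ne\emptyset$. The Schur complement of $L_T$ in $L$ is $-G$, with $G$ positive definite. Put $R_{ij}=G_{ij}/\sqrt{G_{ii}G_{jj}}$. After division by $|\det L_T|^p$ and a positive rescaling of the $x_i$,
$$Q=\epsilon_0\,r(r-1)y^2+2\epsilon_1(r-1)y\tau+\sum_{i,j}(1-R_{ij}^2)^px_ix_j ,$$
where $\tau=\sum_i x_i$, and $\epsilon_0\le\epsilon_1$ belong to $\{0,1\}$.

By the Schur product theorem, $(R_{ij}^l)$ is the Gram matrix of unit vectors $v_i\in\mathbb R^r$. With $X=\sum_i x_iv_iv_i^T$, we have
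$$\sum_{i,j}R_{ij}^{2l}x_ix_j=\operatorname{tr}X^2\ge\frac{(\operatorname{tr}X)^2}{r}=\frac{\tau^2}{r}.$$
By (5), the last sum in $Q$ is at most $(1-1/r)\tau^2$. If $\epsilon_0=0$, then $Q\le0$ on the hyperplane $\tau=0$. If $\epsilon_0=1$, then $Q\le(1-1/r)(ry+\tau)^2$. In both cases $Q$ has at most one positive eigenvalue.

Suppose now that $T=\emptyset$. Then $k=2$ and $p\le\frac12$. The form $Q$ does not involve $y$, and by (5) its matrix has entries
$$(L_{ij}^2-L_{ii}L_{jj})^p=L_{ij}^{2p}-\sum_{l\ge1}\gamma_l(p)\,L_{ii}^l\,L_{ij}^{2p-2l}\,L_{jj}^l .$$
For $s>0$ the series of $(1-\xi)^{-s}$ has nonnegative coefficients. Hence (4) and the Schur product theorem show that $(L_{ij}^{-s})$ is positive semidefinite, and so is every subtracted matrix. Since $2p\le1$, (4) and (5) show that $(L_{ij}^{2p})$ is a rank-one matrix minus a positive semidefinite one. Thus $Q$ again has at most one positive eigenvalue.

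*Proof of necessity.* For $k\le1$, take $L=ee^T-\operatorname{diag}(0,1,1)$. Then
$$\partial_yF_{k,p}=3\epsilon y^2+2x_1y+x_1x_2+x_1x_3+x_2x_3,\qquad\epsilon=1-k.$$
Its Hessian is a nonnegative matrix of order four with determinant $4+12\epsilon>0$. It therefore has at least two positive eigenvalues.

For the other cases, let $C(b)$ be the circulant with first row $(0,1,b,1)$. Its eigenvalues are $b+2,\ b-2,\ -b,\ -b$.

For $k=2$, take $L=C(2)$. The Hessian of $\partial_y^2F_{2,p}$ in the variables $x_i$ is $2C(4^p)$, which forces $p\le\frac12$.

For $k\ge3$, take $L_{ij}=1-z_i^Tz_j$ of order $k+2$. Let $z_1=0$, and let $z_2,\dots,z_{k-2}$ be orthonormal. Let the last four vectors be unit vectors at angles $0,\pi/4,\pi/2,3\pi/4$ in a plane orthogonal to the others. For $T=\{1,\dots,k-2\}$, the form $Q$ does not involve $y$ and has matrix $2^{-p}C(2^p)$, which forces $p\le1$.

In all three cases, $D=-L$ is merely positive subdefinite by Theorem 3.1. ∎

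For $n\ge4$, the support of $F_{2,1/2}$ alone gives Ferland's theorem. Let $D$ be nonsingular, and let $S$ omit only the index $i$. Since $\operatorname{rank}D_S\ge n-2\ge2$, some $T\subseteq S$ with $|T|\ge2$ has $\det D_T\ne0$. Apply the exchange property at $x_i$ to the monomials indexed by $\{1,\dots,n\}$ and $T$. The only variable available in exchange is $y$, so $\det D_S\ne0$.

The conditions on the Hessians yield inequalities among the minors, such as the following.

**Corollary 5.2.** *Let $D$ be merely positive subdefinite, and let $m_j$ be the mean of $|\det D_S|^p$ over the sets $S$ of size $j$. Then*
$$m_j^2\ge m_{j-1}m_{j+1}$$
*for $3\le j\le n-1$ if $0<p\le\frac12$, and for $4\le j\le n-1$ if $0<p\le1$.*

*Proof.* Set all the $x_i$ equal in $F_{2,p}$ or $F_{3,p}$. The result is a bivariate Lorentzian polynomial. Its coefficients, divided by the binomial coefficients, form a log-concave sequence [6, Theorem 2.10 and Example 2.26]. ∎
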